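\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Lyapunov exponents by rescaling]{Lyapunov exponents of matrix products
with a rank one factor: a proof by rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A_0,\dots,A_{m-1}$ be square matrices, where $A_0$ has rank one and
non-zero trace, and let $\nu$ be a shift-ergodic measure giving positive mass to
the symbol $0$. Fan and Verbitskiy expressed the Lyapunov exponent of
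$A_{\omega_0}A_{\omega_1}\cdots$ as a series over the return words to $0$ in two
cases: when the matrices are non-negative, $\omega$ is $\nu$-generic and no
partial product vanishes; and, for $\nu$-almost every $\omega$, when
$A_1,\dots,A_{m-1}$ are invertible. We give short proofs of these results and of
the general criterion from which they were deduced. By Kac's formula, the series
and the exponent change by the same amount when all the matrices are multiplied
by a positive constant. In the non-negative case, making the matrices small gives
the upper bound and making them large gives the lower bound. No estimate on long
return words is needed.
\end{abstract}

\maketitle

\section{Introduction}

Let $T$ be a continuous map of a compact metric space and let $A$ be a continuous
matrix-valued function on that space. The Lyapunov exponent at a point $\omega$ is
the exponential growth rate of $\|A(\omega)A(T\omega)\cdots A(T^{n-1}\omega)\|$.
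By the theorem of Furstenberg and Kesten \cite{FK}, it exists almost everywhere
for each ergodic measure $\nu$. That theorem does not give its value, and it says
nothing about a prescribed point. The exponent may even fail to exist at a
\emph{$\nu$-generic} point, that is, a point whose empirical measures
$\frac1n\sum_{k<n}\delta_{T^k\omega}$ converge weakly to $\nu$; see Herman
\cite{Herman} and Walters \cite{Walters}. Positive results were obtained, under
suitable hypotheses, by Furman \cite{Furman} for uniquely ergodic systems and by
Fan and Wu \cite{FW} for non-negative matrices.

Fan and Verbitskiy \cite{FV} settled both questions for a class of products in
which one of the matrices has rank one. The purpose of this paper is to give a
simpler proof of their theorems.

\medskip

We first fix the notation. Let $\Omega=\{0,\dots,m-1\}^{\mathbb N}$, with
$m\ge2$, and let $\sigma$ be the shift. Let $A_0,\dots,A_{m-1}$ be complex
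$d\times d$ matrices. Throughout the paper we assume that
\begin{equation}\label{eq:standing}
A_0=\bu\bv',\qquad \bv'\bu\neq0,
\end{equation}
where $\bu,\bv$ are column vectors and $\bv'$ is the transpose of $\bv$. For
$\omega\in\Omega$ put
$$
P_n=A_{\omega_0}\cdots A_{\omega_{n-1}},\qquad
L(\omega)=\lim_{n\to\infty}\frac1n\log\|P_n\|,
$$
when the limit exists in $[-\infty,+\infty)$. A word $\bw=a_1\cdots a_\ell$ has
length $|\bw|=\ell$, and it determines a cylinder $[\bw]\subset\Omega$ and a
product $A_\bw=A_{a_1}\cdots A_{a_\ell}$. Let $\cW$ be the set of finite words
not containing $0$. It includes the empty word $\emptyset$, for which
$A_\emptyset=I$. A sequence with infinitely many zeros has a unique decomposition
\begin{equation}\label{eq:decomp}
\omega=\bw_0\,0\,\bw_1\,0\,\bw_2\,0\cdots,\qquad \bw_j\in\cW .
\end{equation}
The non-empty words among $\bw_1,\bw_2,\dots$ are the \emph{return words} of
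$\omega$, and they form a set $\cR$. We use the conventions $\log0=-\infty$ and
$0\cdot(-\infty)=0$.

The first theorem concerns an individual sequence.

\begin{thm}[{\cite[Theorem 1.1]{FV}}]\label{thm:positive}
Suppose that $A_0,\dots,A_{m-1}$ are non-negative and satisfy
\eqref{eq:standing}. Let $\omega$ be generic for an ergodic measure $\nu$ with
$\nu([0])>0$. Then $L(\omega)$ exists. If $A_{\bw_0}\bu=0$, or if
$\bv'A_\bw\bu=0$ for some $\bw\in\cR$, then $L(\omega)=-\infty$. In all other
cases
\begin{equation}\label{eq:positive}
L(\omega)=\nu([0])\log\bv'\bu
+\sum_{\bw\in\cR}\nu([0\bw0])\log\frac{\bv'A_\bw\bu}{\bv'\bu}.
\end{equation}
\end{thm}

The second theorem concerns random products.

\begin{thm}[{\cite[Theorem 1.2]{FV}}]\label{thm:random}
Suppose that $A_0$ satisfies \eqref{eq:standing} and that $A_1,\dots,A_{m-1}$ are
invertible complex matrices. Let $\nu$ be an ergodic measure with $\nu([0])>0$.
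Then for $\nu$-almost every $\omega$ the exponent exists, and
\begin{equation}\label{eq:random}
L(\omega)=\nu([0])\log|\bv'\bu|
+\sum_{\bw\in\cW}\nu([0\bw0])\log\frac{|\bv'A_\bw\bu|}{|\bv'\bu|}
\in[-\infty,+\infty).
\end{equation}
\end{thm}

In \cite{FV} both results are deduced from a general criterion, which is
Theorem~\ref{thm:general} below. To apply it at a generic point, one has to show
that long return words occupy a negligible part of $\omega$. This is the longest
step of that proof. It is an argument by contradiction, inspired by \cite{FW},
which takes successive weak limits of orbit measures and of measures on a space
of measures. We know of no other earlier proof of Theorem~\ref{thm:positive}.

Our proof uses neither the criterion nor that step. The rank one matrix turns
$\log\|P_n\|$ into a sum of logarithms. By Kac's formula, the identity
\eqref{eq:positive} is unaffected when all the matrices are multiplied by the same
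$t>0$. For small $t$ all the logarithms are non-positive, and for large $t$ they
are all non-negative. In each case we discard all but finitely many words, and we
obtain one of the two inequalities.

\medskip

Series such as \eqref{eq:random} go back to Pincus \cite{Pincus}, who treated
independent products of two $2\times2$ matrices, one of them singular. Lima and
Rahibe \cite{LR} treated Markov products, and related formulas are due to Key
\cite{Key} and to Altschuler and Parrilo \cite{AP}. For $2\times2$ random cocycles,
inducing on the singular matrices is used by Duarte and Freijo \cite[Section 3]{DF}
and by Duarte, Dur\~aes, Graxinha and Klein \cite[Theorem 2.2]{DDGK}. All these
works deal with random sequences.

Several of our ingredients are borrowed. The factorization in
Lemma~\ref{lem:identity}, the truncation in Section~\ref{sec:proofgeneral} and the
function $h$ of Section~\ref{sec:random} appear in \cite{FV}. So does the
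observation that non-zero entries of non-negative products decay at most
exponentially. Kac's formula \cite{Kac} is used there too, but only in the random
case. Applying Fatou's inequality from both sides is the classical way to prove
dominated convergence; compare \cite{Pratt}. What we add is the use of Kac's
formula as a homogeneity property, which lets us choose a separate scale for each
inequality.

\medskip

Section~\ref{sec:general} contains the basic identity and a proof of the general
criterion. Theorem~\ref{thm:positive} is proved in Section~\ref{sec:positive} and
Theorem~\ref{thm:random} in Section~\ref{sec:random}. From
Section~\ref{sec:general} these two proofs need only Lemma~\ref{lem:identity}. The
only result that we use without proof is Birkhoff's ergodic theorem, and only for
random products.

\section{A general identity and a general criterion}\label{sec:general}

\subsection{Cutting $\omega$ at its zeros}

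The exponent does not depend on the norm, and we choose
$\|A\|=\sum_{i,j}|a_{ij}|$ for matrices and vectors. This norm is
submultiplicative, and it satisfies $|\tr A|\le\|A\|$ and
$\|\mathbf x\mathbf y'\|=\|\mathbf x\|\,\|\mathbf y\|$. For $\bw\in\cW$ put
$$
c(\bw)=\bv'A_\bw\bu=\tr A_{0\bw}.
$$

Let $\omega$ be as in \eqref{eq:decomp}. For $n>|\bw_0|$ we can write
$$
\omega_0\cdots\omega_{n-1}=\bw_0\,0\,\bw_1\,0\cdots\bw_r\,0\,\bs_n,
\qquad r=r(n)\ge0,\quad\bs_n\in\cW .
$$
Let $N_n(\bw)$ be the number of indices $1\le j\le r$ with $\bw_j=\bw$. It is the
number of occurrences of $0\bw0$ in this prefix. Consider the condition
\begin{itemize}
\item[(a)] $A_{\bw_0}\bu\ne0$, and $c(\bw)\neq0$ for all $\bw\in\cR$.
\end{itemize}

\begin{lem}\label{lem:identity}
For $n>|\bw_0|$ we have
\begin{equation}\label{eq:identity}
\log\|P_n\|=\sum_{\bw\in\cW}N_n(\bw)\log|c(\bw)|+\log\|A_{\bw_00\bs_n}\|.
\end{equation}
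If {\rm(a)} holds, then $P_n\ne0$ for all $n$. If it fails, then $P_n=0$ for all
large $n$.
\end{lem}

\begin{proof}
Since $A_0A_\bw A_0=c(\bw)A_0$, we have
$$
P_n=c(\bw_1)\cdots c(\bw_r)\,A_{\bw_00\bs_n}
=c(\bw_1)\cdots c(\bw_r)\,(A_{\bw_0}\bu)(\bv'A_{\bs_n}).
$$
This gives \eqref{eq:identity} and the last assertion. Assume (a), and recall that
$c(\emptyset)=\bv'\bu\ne0$. Then $P_n\ne0$ whenever $\bs_n=\emptyset$. This happens
for arbitrarily large $n$, so no partial product can vanish.
\end{proof}

\subsection{The criterion}

The next statement contains \cite[Theorem 2.1]{FV}. It involves no invariant
measure, and it allows the symbol $0$ to have frequency zero.

\begin{thm}\label{thm:general}
Let $A_0,\dots,A_{m-1}$ be complex matrices satisfying \eqref{eq:standing}. Let
$\omega$ contain infinitely many zeros. Suppose that the frequency $\rho_0$ of $0$
exists, and that $F_\bw=\lim_n N_n(\bw)/n$ exists for each $\bw\in\cR$. Assume
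{\rm(a)} and the following two conditions:
\begin{itemize}
\item[(b)] $\log\|\bv'A_{\bs_n}\|=o(n)$ as $n\to\infty$ through the integers with
$\omega_n\ne0$;
\item[(c)] $\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}\frac1n
\sum_{|\bw|>M}N_n(\bw)\,\bigl|\log|c(\bw)|\bigr|=0$.
\end{itemize}
Then $L(\omega)$ exists, and
\begin{equation}\label{eq:general}
L(\omega)=\rho_0\log|\bv'\bu|
+\sum_{\bw\in\cR}F_\bw\log\frac{|\bv'A_\bw\bu|}{|\bv'\bu|}.
\end{equation}
\end{thm}

{\bf Remark 1.} In \cite{FV}, the bound in (b) is required uniformly over the
proper subwords of the return word being read at time $n$. If $\omega_n\ne0$, then
$\bs_n$ is empty or is one of those subwords. So the hypothesis of \cite{FV}
implies (b).

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:proofgeneral}

Put $g(\bw)=\log|c(\bw)/\bv'\bu|$. Since $g(\emptyset)=0$, the identity
\eqref{eq:identity} becomes
$$
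\log\|P_n\|=r(n)\log|\bv'\bu|+\sum_{\bw\in\cR}N_n(\bw)g(\bw)
+\log\|A_{\bw_0}\bu\|+\log\|\bv'A_{\bs_n}\| .
$$
The prefix contains $r(n)+1$ zeros, so $r(n)/n\to\rho_0$. At most $n/M$ of the
words $\bw_1,\dots,\bw_r$ are longer than $M$, so (c) gives
$$
\varepsilon_M:=\limsup_{n\to\infty}\frac1n\sum_{|\bw|>M}N_n(\bw)|g(\bw)|
\longrightarrow0\qquad(M\to\infty).
$$
By Fatou's lemma, $\sum_{|\bw|>M}F_\bw|g(\bw)|\le\varepsilon_M$. Only finitely many
words have length at most $M$. Hence every limit point of
$\frac1n\sum_{\cR} N_n(\bw)g(\bw)$ lies within $2\varepsilon_M$ of the absolutely
convergent sum $\sum_{\cR} F_\bw g(\bw)$, and is therefore equal to it.

The term $\log\|A_{\bw_0}\bu\|$ is a finite constant. The last term is $o(n)$ when
$\omega_n\neq0$, by (b), and it equals $\log\|\bv\|$ when $\omega_{n-1}=0$. This
proves \eqref{eq:general} along the integers $n$ of these two kinds. For any other
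$n$ we have $\omega_{n-1}\ne0=\omega_n$, so $n-1$ is of the first kind and $n+1$
is of the second. We conclude by
$K^{-1}\|P_{n+1}\|\le\|P_n\|\le K\|P_{n-1}\|$, where $K=\max_i\|A_i\|$.
\qed

\section{Non-negative matrices: Proof of Theorem \ref{thm:positive}}
\label{sec:positive}

\subsection{Homogeneity of the series}\label{sec:homog}

Let $\nu$ be ergodic with $\nu([0])>0$, and from now on put $F_\bw=\nu([0\bw0])$
for $\bw\in\cW$. The next lemma is Kac's formula \cite{Kac} for the set $[0]$. We
include its proof.

\begin{lem}\label{lem:kac}
We have $\sum_{\bw\in\cW}F_\bw=\nu([0])$ and $\sum_{\bw\in\cW}(|\bw|+1)F_\bw=1$.
\end{lem}

\begin{proof}
The set $Z$ of sequences with no zero satisfies $Z\subset\sigma^{-1}Z$ and is
disjoint from $[0]$, so $\nu(Z)=0$ by ergodicity. Let $q_j$ be the probability
that the first zero is at position $j$. Then $\sum_{j\ge0}q_j=1-\nu(Z)=1$.
Invariance gives $\nu([\bw0])=F_\bw+\sum_{a\ne0}\nu([a\bw0])$. Summing over the
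words of $\cW$ of length $j$, we get $q_j=\sum_{|\bw|=j}F_\bw+q_{j+1}$. As
$q_j\to0$, it follows that $q_j=\sum_{|\bw|\ge j}F_\bw$. The first identity is the
case $j=0$, and the second is the sum over all $j$.
\end{proof}

For any complex matrices satisfying \eqref{eq:standing}, define
$$
\Lambda=\sum_{\bw\in\cW}F_\bw\log|c(\bw)| .
$$
Since $|c(\bw)|\le(\max_i\|A_i\|)^{|\bw|+1}$, Lemma~\ref{lem:kac} shows that the
positive terms have a finite sum. So $\Lambda\in[-\infty,+\infty)$ is well defined.
By the first identity of the lemma, $\Lambda$ is the right-hand side of
\eqref{eq:random}. Replacing every $A_i$ by $tA_i$ multiplies $c(\bw)$ by
$t^{|\bw|+1}$, so the second identity gives the following.
\begin{itemize}
\item[(H)] \emph{Multiplying all the matrices by $t>0$ adds $\log t$ both to
$\frac1n\log\|P_n\|$ and to $\Lambda$.}
\end{itemize}
Thus an inequality between $\Lambda$ and the upper or lower limit of
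$\frac1n\log\|P_n\|$ holds at every scale as soon as it holds at one.

\subsection{Proof of Theorem \ref{thm:positive}}

Indicators of cylinders are continuous. Hence genericity implies that $\omega$ has
infinitely many zeros and that
$$
N_n(\bw)/n\longrightarrow F_\bw\qquad(\bw\in\cW).
$$
In particular $F_\bw=0$ outside $\cR\cup\{\emptyset\}$, so the right-hand side of
\eqref{eq:positive} is $\Lambda$. If (a) fails, then $L(\omega)=-\infty$ by
Lemma~\ref{lem:identity}. Assume (a). Then $P_n\ne0$ for all $n$, and
$c(\bw)\ne0$ whenever $F_\bw>0$. Let $E$ be any finite set of words of $\cW$ with
$F_\bw>0$.

\medskip

\emph{Upper bound.} By (H) we may assume that $\|A_i\|\le1$ for all $i$. Then
every product of these matrices has norm and trace at most $1$ in modulus. So all
the terms on the right of \eqref{eq:identity} are $\le0$. Keeping only those with
$\bw\in E$, we get
$$
\limsup_{n\to\infty}\frac1n\log\|P_n\|\le\sum_{\bw\in E}F_\bw\log|c(\bw)| .
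$$
Letting $E$ increase, we see that the upper limit is at most $\Lambda$.

\medskip

\emph{Lower bound.} By (H) we may assume instead that every non-zero entry of every
$A_i$ is at least $1$. The matrices are non-negative, so their products have the
same property. Hence the norm and the trace of a product are each either $0$ or at
least $1$. Since $P_n\ne0$, no term on the right of \eqref{eq:identity} is
$-\infty$, so all these terms are $\ge0$. Keeping only those with $\bw\in E$, we get
$$
\liminf_{n\to\infty}\frac1n\log\|P_n\|\ge\sum_{\bw\in E}F_\bw\log|c(\bw)| .
$$
Letting $E$ increase, we see that the lower limit is at least $\Lambda$.
\qed

\medskip

{\bf Remark 2.} Ergodicity was used only to obtain $\nu(Z)=0$. So
Theorem~\ref{thm:positive} holds for every invariant measure under which almost
every sequence contains a zero. This condition cannot be weakened. For $d=1$ and
$A_0=\dots=A_{m-1}=2$, the exponent is $\log2$, whereas the proof of
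Lemma~\ref{lem:kac} gives the value $(1-\nu(Z))\log2$ for the right-hand side of
\eqref{eq:positive}.

\medskip

{\bf Remark 3.} Non-negativity was used only to find a scale at which the non-zero
traces and norms of products have modulus at least $1$. For rational matrices with
arbitrary signs, it suffices to clear denominators. So Theorem~\ref{thm:positive}
also holds for rational matrices satisfying \eqref{eq:standing}, with absolute
values inside the logarithms.

\section{Random matrices: Proof of Theorem \ref{thm:random}}\label{sec:random}

By Section~\ref{sec:homog} we must show that $L(\omega)=\Lambda$ almost everywhere,
and by (H) we may assume that $\|A_i\|\le1$ for all $i$. Then $\|P_n\|$ is
non-increasing, and the function
$$
h=\sum_{\bw\in\cW}1_{[0\bw0]}\log|c(\bw)|
$$
takes values in $[-\infty,0]$ and has integral $\Lambda$. By Birkhoff's theorem,
$\frac1n\sum_{i<n}h(\sigma^i\omega)\to\Lambda$ for almost every $\omega$. (If
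$\Lambda=-\infty$, apply the theorem to $\max(h,-M)$ and let $M\to\infty$.) By the
same theorem, the positions $n_0<n_1<\cdots$ of the zeros of $\omega$ almost surely
satisfy $k/n_k\to\nu([0])>0$, and hence $n_{k+1}/n_k\to1$.

At time $n_k+1$ the identity \eqref{eq:identity} reads
\begin{equation}\label{eq:birkhoff}
\log\|P_{n_k+1}\|=\sum_{i<n_k}h(\sigma^i\omega)+\log\|A_{\bw_0}A_0\| .
\end{equation}
The last term does not depend on $k$, and it is finite because $A_{\bw_0}$ is
invertible. So $\frac1{n_k}\log\|P_{n_k+1}\|\to\Lambda$. For $n_k<n\le n_{k+1}$ we
have
$$
\|P_{n_{k+1}+1}\|\le\|P_n\|\le\|P_{n_k+1}\| .
$$
Since $n_{k+1}/n_k\to1$, it follows that $\frac1n\log\|P_n\|\to\Lambda$.
\qed

\medskip

{\bf Remark 4.} The invertibility assumption in Theorem~\ref{thm:random} can be
dropped. It served only to make the last term of \eqref{eq:birkhoff} finite, which
is not needed if $\Lambda=-\infty$. Suppose that $\Lambda>-\infty$. Almost surely,
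every word occurring in $\omega$ has a cylinder of positive measure and occurs
infinitely often. Applied to $\bw_00$, this shows that $\bw_0$ is a suffix of some
$\bw_j$ with $j\ge1$. Applied to $0\bw_j0$, it gives $F_{\bw_j}>0$. Since
$\Lambda>-\infty$, we have $\bv'A_{\bw_j}\bu\ne0$, and therefore
$A_{\bw_0}\bu\ne0$.

\end{document}
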